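# Why does Independent Risk Minimization find the parents? A proof from the largest admissible set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the identification of the direct causes of a target $Y$ whose structural assignment has additive noise. Schur, Saengkyongam and Peters proved that, under a no-backward condition, $\mathrm{PA}(Y)$ is the unique smallest set among the residual-independent sets of least risk. We give a shorter proof of their theorem at full strength. Its starting point is that the residual-independent sets have a greatest element, consisting of all candidates that do not descend from $Y$. Every competing regression is therefore a submodel of one fixed regression, and the comparison of risks reduces to uniqueness in least squares. The proof does not compute the regression function of any competitor and does not use the Markov property. It also shows that the candidate descendants of $Y$ are identified, and that faithfulness can be replaced by one conditional dependence per parent.

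## 1 Introduction and Related Work

To learn the direct causes of a single variable $Y$, one would like to restrict only the mechanism of $Y$. Bodik and Chavez-Demoulin [1] develop this approach by intersecting all nonempty sets compatible with such a restriction, which may recover only some of the parents. Schur, Saengkyongam and Peters [7] recover all of them by Independent Risk Minimization (`IndRM`). This rule keeps the sets that are independent of their own regression residual and ranks them, first by risk and then by size. Their main result [7, Theorem 3.3] says that $\mathrm{PA}(Y)$ is the only winner.

The proof in [7], which is the only one we know, measures each competitor $S$ against the parent set. These two sets need not be nested. The comparison goes through two lemmas, which establish independence of the noise twice, express $\mathbb{E}[Y\mid S]$ through the structural function, and derive a formula for the risk of $S$. We measure every competitor against the largest residual-independent set instead.

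The closest earlier argument is that of Nguyen and Sabuncu [2], who work with several environments. They show that the parents minimize the risk among sets $S$ of non-descendants, by passing to $S\cup\mathrm{PA}(Y)$ and applying the causal Markov condition [2, Lemma 3.1 and Corollary 3.2]. For ties they use a separate variance decomposition, and they state its equality case without proof, for noises with unbounded support. The idea of comparing nested regressions thus appears in their work, as does an algorithm that finds a large invariant set and prunes it. Yanashima, Kanamori and Suzuki [8, Proposition 7] prove a related smallest-minimizer result for linear models.

Two further ingredients are borrowed. The substitution argument showing that a noise variable is independent of the non-descendants of its node is standard; see the appendix of [4] and [7, Appendix B.1]. Our final appeal to faithfulness is that of [7, Appendix B.2], with a different conditioning set.

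**Contributions.**

1. We prove the theorem of [7] from the observation that the residual-independent sets have a greatest element (Theorem 3.1). The original proof is already elementary, and the gain consists in removing steps from it. Section 3.1 lists them.
2. We give necessary and sufficient conditions for the structure that this proof exposes, and obtain a formula for the parents that involves no cardinality comparison (Proposition 3.2).

## 2 SCM with Additive Noise in the Target

We use the setting and notation of [7]. A set of variables is identified with the corresponding random vector, and equalities between random variables hold almost surely. The set $\mathrm{Desc}(Y)$ consists of the descendants of $Y$ other than $Y$ itself.

**Setting 1.** *The variables $V_1,\dots,V_d,Y$ are generated by a structural causal model (SCM) with directed acyclic graph $G$ and measurable assignments*

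$$V_j:=f_j(\mathrm{PA}(V_j),U_j)\quad(1\le j\le d),\qquad Y:=f(\mathrm{PA}(Y))+\epsilon .$$

*The noises $U_1,\dots,U_d,\epsilon$ are jointly independent, with mean zero and finite variance, and $\mathbb{E}[Y^2]<\infty$. The joint law has a Lebesgue density and is faithful to $G$. A set $H\subseteq\{V_1,\dots,V_d\}$ may be hidden, and the set $\mathcal S$ of candidates satisfies*

$$\mathrm{PA}(Y)\subseteq\mathcal S\subseteq\{V_1,\dots,V_d\}\setminus H .$$

Faithfulness means that every conditional independence corresponds to a d-separation in $G$. In particular, two adjacent variables are dependent given any set of other variables.

For $S\subseteq\mathcal S$, put $m_S(S):=\mathbb{E}[Y\mid S]$ and $r_S:=Y-m_S(S)$, with $m_\emptyset=\mathbb{E}[Y]$. The *risk* of $S$ is $\mathbb{E}[r_S^2]$. The residual-independent sets, and the risk minimizers among them, are

$$\mathcal R:=\{S\subseteq\mathcal S: r_S\perp\!\!\!\perp S\},\qquad \mathcal R_{\min}:=\operatorname*{arg\,min}_{S\in\mathcal R}\mathbb{E}[r_S^2].$$

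**Definition 2.1.** *An* `IndRM`*-set is a member of $\mathcal R_{\min}$ of least cardinality.*

## 3 Identifiability

The theorem has one further hypothesis.

**Assumption 1** (No-backward condition [7]). *No member of $\mathcal R$ contains a descendant of $Y$.*

We use two textbook facts, given here with their proofs.

**(LS)** *For a random vector $T$, the conditional mean $m=\mathbb{E}[Y\mid T]$ is the unique least-squares predictor of $Y$ among square-integrable functions $g$ of $T$.* Indeed, $\mathbb{E}[Y-m\mid T]=0$ gives $\mathbb{E}[(Y-g)^2]=\mathbb{E}[(Y-m)^2]+\mathbb{E}[(m-g)^2]$.

**(CI)** *If $Y=g(T)+\epsilon$ and $\epsilon\perp\!\!\!\perp(T,Z)$, then $Y\perp\!\!\!\perp Z\mid T$.* Indeed, given $(T,Z)=(t,z)$, the variable $Y$ has the law of $g(t)+\epsilon$, which does not involve $z$.

**Theorem 3.1** (Identifiability of the parents; [7, Theorem 3.3]). *Under Setting 1 and Assumption 1, $\mathrm{PA}(Y)$ is an* `IndRM`*-set, and there is no other.*

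*Proof.* Let $M:=\mathcal S\setminus\mathrm{Desc}(Y)$, which contains $\mathrm{PA}(Y)$ by acyclicity. No variable in $M$ has $Y$ as an ancestor, so repeated substitution of the assignments expresses $M$ as a function of $U_1,\dots,U_d$. Thus $\epsilon\perp\!\!\!\perp M$. As $\mathbb{E}[\epsilon]=0$, both $\mathrm{PA}(Y)$ and $M$ have residual $\epsilon$ and belong to $\mathcal R$.

By Assumption 1, every $S\in\mathcal R$ is a subset of $M$, so $m_S(S)$ is a square-integrable function of $M$. By (LS), the risk of $S$ is at least that of $M$, with equality exactly when $r_S=r_M$. Hence

$$\mathrm{PA}(Y)\in\mathcal R_{\min}=\{S\in\mathcal R: r_S=\epsilon\}. \tag{1}$$

Suppose that some $S\in\mathcal R_{\min}$ omits a parent $Z$. Then $Y=m_S(S)+\epsilon$ with $S\subseteq M\setminus\{Z\}$, so (CI) gives $Y\perp\!\!\!\perp Z\mid M\setminus\{Z\}$. This contradicts faithfulness, because $Z\to Y$ is an edge. So every member of $\mathcal R_{\min}$ contains $\mathrm{PA}(Y)$, which is therefore its only member of least cardinality. $\square$

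The substitution takes place in the full SCM, so hidden variables need no separate treatment. The argument also covers empty $\mathrm{PA}(Y)$ or $M$.

### 3.1 Comparison with the original proof

The proof in [7] consists of Lemmas 3.1 and 3.2 there, their proofs in Appendices B.1 and B.2, and a paragraph combining them.

| Task | Proof in [7] | Proof above |
|---|---|---|
| Independence of $\epsilon$ and the parents | Substitution | Substitution, done once for $M$ |
| Independence of $\epsilon$ and $(\mathrm{PA}(Y),S)$ | Graph extended by a noise node, d-separation, Markov property | No separate step |
| Regression function and residual of a competitor $S$ | Computed in terms of $f$ and $\epsilon$ | Not needed |
| Comparison of risks, including ties | Risk formula derived from that computation | $S\subseteq M$ and (LS) |
| Excluding an omitted parent | Conditional independence and faithfulness | The same, conditioning on $M\setminus\{Z\}$ |

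Both proofs rest on orthogonality in $L^2$. Here it enters only through (LS), which does not refer to the causal model.

### 3.2 What the proof requires

The proof never uses the density. It uses faithfulness only through the $|\mathrm{PA}(Y)|$ statements

$$Y\not\perp\!\!\!\perp Z\mid M\setminus\{Z\}\qquad\text{for every }Z\in\mathrm{PA}(Y). \tag{2}$$

Theorem 3.1 therefore remains true with (2) in place of these two hypotheses. The next result, proved in Appendix A.1, describes exactly what Assumption 1 and (2) provide.

**Proposition 3.2** (The risk minimizers form an interval). *Assume Setting 1, without the density and without faithfulness, and let $M=\mathcal S\setminus\mathrm{Desc}(Y)$.*

*(i) Assumption 1 holds if and only if $M$ is the greatest element of $\mathcal R$ under inclusion. Under Assumption 1, the observed law thus determines $M$, and hence $\mathcal S\cap\mathrm{Desc}(Y)$.*

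*(ii) Under Assumption 1, condition (2) holds if and only if*

$$\mathcal R_{\min}=\{S:\mathrm{PA}(Y)\subseteq S\subseteq M\}.$$

*(iii) Under Assumption 1 and (2),*

$$\mathrm{PA}(Y)=\big\{Z\in M:\ \mathbb{E}[r_{M\setminus\{Z\}}^2]>\mathbb{E}[r_M^2]\big\}.$$

Part (ii) is the counterpart in this setting of [2, Corollary 3.2]. Leaving out one regressor at a time, as in (iii), is an established way of finding direct causes when the candidates contain no descendants of the target; see Quinzan et al. [6]. Part (i) supplies such a candidate set from the observed law.

Condition (2) is a part of adjacency-faithfulness [5]. Appendix A.2 shows that it is strictly weaker than faithfulness and that it cannot simply be omitted.

## 4 Discussion and Future Work

Each stage of `IndRM` has a simple role. Residual independence confines the search to subsets of $M$ and admits $M$ itself. Risk minimization keeps the subsets that reproduce the regression on $M$, and by (2) these are the ones that contain the parents.

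Our argument concerns the population theorem and takes Assumption 1 as given, as that theorem does. The genericity and consistency results of [7] are separate statements, which we have not reproved. Proposition 3.2 suggests estimating $M$ first and then making $|M|$ risk comparisons. Whether this helps with finite data is unclear, since an independence test with low power may accept a large set containing descendants.

## A Proofs and Examples

Nothing in this appendix is used in the proof of Theorem 3.1.

### A.1 Proof of Proposition 3.2

The first paragraph of the proof of Theorem 3.1 uses neither faithfulness nor Assumption 1. It gives $\epsilon\perp\!\!\!\perp M$, and hence

$$r_S=\epsilon\quad\text{and}\quad S\in\mathcal R\qquad\text{whenever }\mathrm{PA}(Y)\subseteq S\subseteq M. \tag{3}$$

The second paragraph derives (1) using only Assumption 1 in addition.

(i) By (3), $M\in\mathcal R$. Assumption 1 says precisely that every member of $\mathcal R$ is a subset of $M$. The last claim follows because $\mathcal R$ depends only on the law of $(\mathcal S,Y)$.

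(ii) By (1) and (3), every set between $\mathrm{PA}(Y)$ and $M$ belongs to $\mathcal R_{\min}$. By (i), every member of $\mathcal R_{\min}$ is a subset of $M$. If (2) holds, the last paragraph of the proof of Theorem 3.1 shows that every member also contains $\mathrm{PA}(Y)$.

If (2) fails for a parent $Z$, put $T:=M\setminus\{Z\}$. Then $\mathbb{E}[Y\mid T]=\mathbb{E}[Y\mid M]$, so $r_T=\epsilon\perp\!\!\!\perp T$. By (1), $T\in\mathcal R_{\min}$, although $T$ omits a parent.

(iii) Let $Z\in M$ and $T:=M\setminus\{Z\}$. If $Z$ is not a parent, then $r_T=r_M$ by (3), so the risks agree. If $Z$ is a parent and $\mathbb{E}[r_T^2]\le\mathbb{E}[r_M^2]$, then (LS) gives $Y=m_T(T)+\epsilon$. By (CI), this contradicts (2). $\square$

### A.2 Two examples

In both examples $\mathcal S=\{V_1,V_2\}$ and $Y$ has no descendants, so Assumption 1 holds and $M=\mathcal S$.

**Example 1** (Condition (2) without faithfulness). Let $U_1,U_2,\epsilon$ be independent standard Gaussian variables, and set

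$$V_1:=U_1,\qquad V_2:=V_1+U_2,\qquad Y:=V_2-V_1+\epsilon .$$

Then $Y=U_2+\epsilon$ is independent of its parent $V_1$, so faithfulness fails. However, $\mathrm{Cov}(Y,V_2\mid V_1)=1$ and $\mathrm{Cov}(Y,V_1\mid V_2)=-1/2$. Thus (2) holds, and $\{V_1,V_2\}$ is the unique `IndRM`-set.

**Example 2** (Failure without condition (2)). We use a disconnected support, an obstruction studied in [3]. Let $U_1,U_2,\epsilon$ be independent and uniform on $[-1,1]$, and set

$$V_1:=U_1,\qquad V_2:=\operatorname{sign}(V_1)\,|U_2|,\qquad Y:=\operatorname{sign}(V_1)+\epsilon .$$

The pair $(V_1,V_2)$ is uniform on $(-1,0)^2\cup(0,1)^2$, and $(V_1,V_2,Y)$ has a density. Since $V_1$ and $V_2$ have the same sign, every nonempty candidate set has residual $\epsilon$ and risk $1/3$. The empty set has risk $4/3$. Hence both $\{V_1\}$ and $\{V_2\}$ are `IndRM`-sets.

Exchanging the roles of $V_1$ and $V_2$ changes the parent of $Y$ but leaves the joint law unchanged. No rule based on that law can therefore find the parent in both models.
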